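# Uniqueness and convergence rates for the augmented Lagrangian identification of discontinuous parameters in elliptic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method of Chen and Zou identifies a discontinuous diffusion coefficient by means of a total variation penalty, and its finite element saddle-points are known to converge along subsequences. We study the method for a fixed regularization parameter on a Lipschitz polyhedron in dimension $d\le3$, with a square integrable source, a Lipschitz observation, and any contrast of the coefficient. The saddle-point is proved to be unique if the source is nonzero almost everywhere. The discrete state and multiplier converge in $H^1$ at the rate $h^{1/3}$, provided the observation can be approximated in $H^1$ to order $h^{1/2}$ and the smoothing parameter is $O(h^{4/3})$. This exponent is sharp for $d=2,3$. If, moreover, the source is bounded away from zero and its sign has bounded variation, the discrete coefficients converge in $L^2$ at an algebraic rate, with a small exponent that we do not optimize.

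**Key words.** parameter identification, augmented Lagrangian, total variation, uniqueness, finite element method, error estimate

**AMS subject classifications.** 65N30, 65N15, 35R30

## 1. Introduction

This paper is concerned with the uniqueness and the accuracy of a numerical method for recovering a possibly discontinuous coefficient $q$ in
$$-\nabla\cdot(q\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega$$
from an observation $z$ of $u$. The method is due to Chen and Zou [9], who extended the augmented Lagrangian approach of Ito and Kunisch [16] to coefficients of bounded variation.

Let $V=H_0^1(\Omega)$ and $\mathrm{TV}(q)=\int_\Omega|Dq|$. For $0<\alpha_1<\alpha_2$ let $K=\{q\in BV(\Omega):\alpha_1\le q\le\alpha_2\}$. Given $\beta>0$, one solves
$$\text{minimize }\ J(q,v)=\frac12\int_\Omega q|\nabla(v-z)|^2dx+\beta\,\mathrm{TV}(q)\ \text{ over }K\times V,\ \text{ subject to }e(q,v)=0,\tag{1.1}$$
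where $e(q,v)\in V$ is defined by $(\nabla e(q,v),\nabla\phi)=(q\nabla v,\nabla\phi)-(f,\phi)$ for all $\phi\in V$. With $\|\cdot\|$ denoting the $L^2$ norm and $r\ge0$, the augmented Lagrangian is
$$\mathcal L_r(q,v;\lambda)=J(q,v)+(\nabla\lambda,\nabla e(q,v))+\frac r2\|\nabla e(q,v)\|^2 .$$
By [9, Lemma 2.1 and Theorem 2.2], problem (1.1) has solutions, and they are exactly the first two components of the saddle-points $(q^*,v^*;\lambda^*)$ of $\mathcal L_r$. The convergence theorem [9, Theorem 3.2] says that every sequence of finite element saddle-points has a subsequence converging in $L^1\times L^2\times L^2$ to some saddle-point. It gives no rate, and it leaves open whether the limit is unique.

The later work known to us does not settle these two questions. The energy functional in (1.1) is convex as a function of $q$ [18]. Hào and Quyen [13] used this to obtain rates under a source condition, as the noise and $\beta$ tend to zero, for the undiscretized problem. Finite element error bounds are available for quadratic penalties, under a source condition [15] or for a smooth true coefficient [17]. Convergence with a total variation penalty is proved in [14] for impedance tomography.

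Uniqueness is delicate because $\mathrm{TV}$ is not strictly convex, so one must show that the optimal state determines the coefficient. The identifiability results of [1, 4, 6] require smoothness or special structure. For instance, the multidimensional estimates of [6] concern coefficients in $H^s$ with $s>1/2$, or piecewise constant ones on a known partition. They do not cover $K$.

We assume throughout that $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded polyhedral domain whose boundary is locally a Lipschitz graph, and that
$$f\in L^2(\Omega),\qquad z\in V,\qquad \nabla z\in L^{2/(1-\theta)}(\Omega)^d\ \text{ for some }\theta\in(0,1].\tag{1.2}$$
This is more than [9] assumes on the data. We make no assumption on the solution of (1.1) or on $\alpha_2/\alpha_1$.

The case $\theta=1$ is that of a Lipschitz observation. In this case we prove that the saddle-point is unique whenever $f\ne0$ a.e. (Theorem 3.1). If also $z$ can be approximated in $H^1$ to order $h^{1/2}$ and the smoothing parameter of the discretization is $O(h^{4/3})$, then, for every $f\in L^2(\Omega)$,
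$$\|\nabla(v_h-v^*)\|+\|\nabla(\lambda_h-\lambda^*)\|\le Ch^{1/3}$$
(Theorem 4.1). The exponent cannot be increased for $d=2,3$ (Theorem 5.1). Under the same hypotheses we obtain an algebraic rate for $q_h$ when $|f|$ is bounded below and $\operatorname{sign}f\in BV(\Omega)$. The exponent for $q_h$ is an absolute constant, but it is very small and we do not claim that it is optimal. For $\theta<1$ we estimate the state and the multiplier only.

The proofs rest on two consequences of optimality. First, $\nabla v^*$ has $\theta/2$ derivatives in $L^2$, whatever the contrast. To see this we adapt Savaré's translation method [19] to a minimax problem, whose two-phase analogue is studied by other means in [3]. Second, for $\theta=1$, all nearly optimal coefficients are almost one-dimensional in most small balls, with a common direction. This allows us to renormalize the equation for the quotient of two coefficients in the sense of DiPerna and Lions [10]. Smoothing with different scales in different directions goes back to Bouchut [7] and Ambrosio [2], and testing with the sign of the difference of two coefficients goes back to Alessandrini [1]. Our approximation of the total variation refines the argument of [5, 21], in which one mollifies and then interpolates. The scale $h^{2/3}$ at an oblique edge was found for finite differences by Caillaud and Chambolle [8].

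We write $C$ and $c$ for positive constants that may depend on $\Omega,\alpha_1,\alpha_2,\beta,\theta$, the norms in (1.2), and the shape regularity of the meshes, but not on $h$ or $r$. Functions in $V$ and measures on $\Omega$ are extended by zero to $\mathbb R^d$.

## 2. The continuous saddle-point problem

For $q\in K$ let $u(q)\in V$ be the solution of $e(q,u(q))=0$, and put $\|w\|_q^2=\int_\Omega q|\nabla w|^2dx$. Define
$$H(q,w)=(f,w)-\tfrac12\|w\|_q^2+\tfrac12\|z\|_q^2+\beta\,\mathrm{TV}(q),\qquad j(q)=\max_{w\in V}H(q,w),$$
and $F(q)=j(q)-\beta\,\mathrm{TV}(q)$. Expanding the squares gives
$$j(q)=H(q,w)+\tfrac12\|u(q)-w\|_q^2\quad\forall w\in V,\qquad J(q,u(q))=j(q)-(f,z).\tag{2.1}$$
The functional $F$ is nonnegative and is a maximum of affine functions of $q$. Since $\|\nabla u(q)\|\le C$, it is Lipschitz on $K$ for the $L^\infty$ norm.

Fix a saddle-point $(q^*,v^*;\lambda^*)$. Then $j^*=j(q^*)=\min_Kj$ and $\beta\,\mathrm{TV}(q^*)\le j^*\le C$. For $p\in K$ set
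$$G(p)=j(p)-j^*,\qquad G_0(p)=H(p,v^*)-j^* .$$

**Lemma 2.1.** *We have $\lambda^*=z-v^*$, and for every $p\in K$,*
$$G_0(p)\ge0,\qquad G(p)=G_0(p)+\tfrac12\|u(p)-v^*\|_p^2.\tag{2.2}$$
*In particular, all saddle-points have the same state and the same multiplier.*

*Proof.* The derivative of $\mathcal L_r(q^*,\cdot\,;\lambda^*)$ vanishes at $v^*$. Since $e(q^*,v^*)=0$, this reads $(q^*\nabla(v^*-z+\lambda^*),\nabla\phi)=0$ for all $\phi\in V$, so $\lambda^*=z-v^*$.

The identity in (2.2) follows from (2.1). For $q_t=q^*+t(p-q^*)$, $0<t<1$, we have $\|\nabla(u(q_t)-v^*)\|\le Ct$. By the convexity of $H(\cdot,v^*)$, it follows that $0\le G(q_t)\le tG_0(p)+Ct^2$. Divide by $t$ and let $t\to0$. ∎

The main result of this section is a regularity estimate that holds up to the boundary.

**Theorem 2.2.** *Under (1.2), $\ \|\nabla v^*(\cdot+y)-\nabla v^*\|_{L^2(\mathbb R^d)}\le C|y|^{\theta/2}$ for all $y\in\mathbb R^d$.*

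We use the following property of Lipschitz domains [11, section 2.1, after rescaling]. There are $X\in C_0^\infty(\mathbb R^d)^d$ and $\varepsilon_0\in(0,1)$ such that
$$B_{4\varepsilon}(x+\varepsilon X(x))\subset\Omega\qquad\forall x\in\bar\Omega,\ 0<\varepsilon\le\varepsilon_0 .$$
For $|y|\le1$ let $\Phi_y(x)=x+\varepsilon(X(x)+y)$. After $\varepsilon_0$ is decreased, these maps are diffeomorphisms of $\mathbb R^d$ with $D\Phi_y=\mathrm{Id}+O(\varepsilon)$, and the segment from $x\in\Omega$ to $\Phi_y(x)$ lies in $\Omega$.

**Lemma 2.3.** *Let $q\in K$ and $w\in V$ with $\mathrm{TV}(q)+\|\nabla w\|\le C$. Then $q\circ\Phi_y\in K$, $w\circ\Phi_y^{-1}\in V$, and*
$$H(q\circ\Phi_y,w)\le H(q,w\circ\Phi_y^{-1})+C\varepsilon^\theta.\tag{2.3}$$
*For every probability density $k$ on $B_1$, the function $q^k=\int q\circ\Phi_y\,k(y)\,dy\in K$ satisfies*
$$F(q^k)\le F(q)+C\varepsilon^\theta.\tag{2.4}$$

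*Proof.* Write $\Phi=\Phi_y$. As $\Phi(\bar\Omega)\subset\Omega$, we have $w\circ\Phi^{-1}\in V$, and a change of variables gives
$$\mathrm{TV}(q\circ\Phi)\le(1+C\varepsilon)\mathrm{TV}(q),\qquad\|w\circ\Phi^{-1}\|_q^2=(1+O(\varepsilon))\|w\|^2_{q\circ\Phi}.$$
Integration along segments gives $\|w\circ\Phi^{-1}-w\|\le C\varepsilon$ and $\|q\circ\Phi-q\|_{L^1(\Omega)}\le C\varepsilon$. Since $q$ is bounded, Hölder's inequality yields
$$\int_\Omega|q\circ\Phi-q|\,|\nabla z|^2dx\le C\|q\circ\Phi-q\|_{L^{1/\theta}}\le C\varepsilon^\theta .$$
These estimates prove (2.3), and also the same inequality without the $\mathrm{TV}$ terms. Taking $w=u(q\circ\Phi)$ in the latter gives $F(q\circ\Phi)\le F(q)+C\varepsilon^\theta$. Now (2.4) follows by convexity. ∎

*Proof of Theorem 2.2.* Let $v_y=v^*\circ\Phi_y^{-1}$. By (2.1), (2.2), and (2.3),
$$\tfrac12\|v_y-v^*\|^2_{q^*}=j^*-H(q^*,v_y)\le H(q^*\circ\Phi_y,v^*)-H(q^*,v_y)\le C\varepsilon^\theta.\tag{2.5}$$
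Since $v_y=v_0(\cdot-\varepsilon y)$,
$$\|\nabla v^*(\cdot-\varepsilon y)-\nabla v^*\|\le\|\nabla(v^*-v_0)\|+\|\nabla(v_y-v^*)\|\le C\varepsilon^{\theta/2}.$$
This proves the assertion for translations of length at most $\varepsilon_0$. For longer ones it is trivial. ∎

From now on $b=\nabla v^*$. We fix a probability density $k\in C_0^\infty(B_1)$ that is the square of a smooth function, so that $|\nabla k|^2\le Ck$, and we put $k_\varepsilon=\varepsilon^{-d}k(\cdot/\varepsilon)$. For a ball $B$ let $b_B$ be the mean of $b$, and let $A(B)$ and $O(B)$ be the root mean squares over $B$ of $|b|$ and $|b-b_B|$. The *balls of scale $\ell$* are $B_i=B_{2\ell}(x_i)$, $x_i\in\ell\mathbb Z^d$. They have bounded overlap, and every point is at distance less than $\ell$ from some $x_i$.

**Lemma 2.4.** (i) *For $\varepsilon\le\varepsilon_0$ there is $v^\varepsilon\in C_0^\infty(\Omega)$ with*
$$\|\nabla(v^\varepsilon-v^*)\|+\varepsilon\|D^2v^\varepsilon\|\le C\varepsilon^{\theta/2},\qquad\|\nabla v^\varepsilon\|_{L^\infty}\le C\varepsilon^{-3/2}.$$
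(ii) *The balls of scale $\ell$ satisfy $\sum_i\ell^dO(B_i)^2\le C\ell^\theta$.*

(iii) *If $0\le\omega\le1$ and $\int\omega\,dx\le t$, then $\int\omega|b|^2dx\le Ct^{\theta/3}$.*

*Proof.* For (i) take $v^\varepsilon=v_0*k_\varepsilon=\int v_y\,k(y)\,dy$. Use (2.5), $\int\nabla k=0$, and $\|k_\varepsilon\|\le C\varepsilon^{-3/2}$.

For a ball $B$ of radius $R$,
$$\int_B|b-b_B|^2dx\le|B|^{-1}\int_{|y|<2R}\int_B|b(x+y)-b(x)|^2dx\,dy .$$
With Theorem 2.2 this gives (ii), and also $O(B)\le CR^{(\theta-d)/2}$.

Consequently $|b*k_\varepsilon-b*k_{2\varepsilon}|\le C\varepsilon^{(\theta-3)/2}$ for $\varepsilon\le1$. Summing over dyadic scales, we get $|b*k_\varepsilon|\le C\varepsilon^{(\theta-3)/2}$. Since $\|b-b*k_\varepsilon\|^2\le C\varepsilon^\theta$, we obtain $\int\omega|b|^2\le C(\varepsilon^\theta+t\varepsilon^{\theta-3})$. For $t\le1$ choose $\varepsilon=t^{1/3}$. The case $t>1$ is trivial. ∎

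## 3. Uniqueness and stability of the saddle-point

In this section $\theta=1$. For the stability of the coefficient itself we shall use the condition
$$|f|\ge c_f>0\ \text{ a.e. in }\Omega,\qquad\operatorname{sign}f\in BV(\Omega).\tag{3.1}$$

**Theorem 3.1.** *Let (1.2) hold with $\theta=1$. There is an absolute constant $\gamma_0>0$ such that the following statements hold.*

(a) *For all $p\in K$, $\ \|(p-q^*)\nabla v^*\|\le C\,G(p)^{\gamma_0}$.*

(b) *All saddle-points have the same flux $q^*\nabla v^*$, and their coefficients agree a.e. on $\{f\ne0\}$. In particular, the saddle-point is unique if $f\neq0$ a.e.*

(c) *Under (3.1), $\|p-q^*\|\le C\,G(p)^{\gamma_0}$ for all $p\in K$, where $C$ depends also on $c_f$ and $\mathrm{TV}(\operatorname{sign}f)$.*

Some condition on $f$ is needed for uniqueness: if $f=z=0$, every constant in $K$ is optimal.

We prepare the proof with three lemmas. Fix $p\in K$, write $q=q^*$ and $G=G(p)$, and let $\ell_0=\varepsilon_0/3$. The left-hand sides in (a) and (c) are bounded, so we may assume that $G$ is small. In particular $\mathrm{TV}(p)\le C$. Define
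$$\mu=|Dp|+|Dq|,\qquad\pi=Dp+Dq,\qquad\operatorname{exc}(B)=\mu(B)-|\pi(B)|=\min_{|n|=1}\int_B(d\mu-n\cdot d\pi).$$
The measure $\mu-n\cdot\pi$ is nonnegative, so $\operatorname{exc}(B)$ increases with $B$. For the balls of a given scale put $\mu_i=\mu(B_i)$ and $\tau_i=\operatorname{exc}(B_i)$. Note that $\sum_i\mu_i\le C$.

**Lemma 3.2.** *If $\ell>0$ and $G\le\ell\le\ell_0$, the balls of scale $\ell$ satisfy*
$$\sum_i\tau_i\le C\ell,\qquad\mu_i\le C_0\ell^{d-1}+\tau_i,\qquad\sum_i\mu_i^2\le C\ell^{d-1}.$$

*Proof.* Let $\varepsilon=3\ell$, and let $\tilde w$ be the average of $w=(p+q)/2$ in Lemma 2.3 for the uniform density on $B_1$. By the minimality of $j^*$, (2.4), and convexity,
$$j^*\le j(\tilde w)\le\tfrac12(F(p)+F(q))+C\ell+\beta\,\mathrm{TV}(\tilde w).$$
Here $\frac12(F(p)+F(q))=j^*+\frac12G-\frac\beta2\mu(\Omega)$. Hence $2\,\mathrm{TV}(\tilde w)\ge\mu(\Omega)-C\ell$.

On the other hand, $2\nabla\tilde w(x)=D\Phi_0(x)^T\pi(B_\varepsilon(\Phi_0(x)))/|B_\varepsilon|$ a.e., so that
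$$2\,\mathrm{TV}(\tilde w)\le(1+C\ell)\int_{\mathbb R^d}\frac{|\pi(B_\varepsilon(x))|}{|B_\varepsilon|}dx=(1+C\ell)\Big(\mu(\Omega)-\int_{\mathbb R^d}\frac{\operatorname{exc}(B_\varepsilon(x))}{|B_\varepsilon|}dx\Big).$$
Thus $\int\operatorname{exc}(B_{3\ell}(x))\,dx\le C\ell^{d+1}$. Since $B_i\subset B_{3\ell}(x)$ for $|x-x_i|<\ell$, the first estimate follows.

The function $p+q$ is bounded and $\partial\Omega$ is Lipschitz. The Gauss–Green formula therefore gives $|\pi(B_i)|\le C_0\ell^{d-1}$, which is the second estimate. It implies
$$\sum_i\mu_i^2\le C\ell^{d-1}\sum_i(\mu_i+\tau_i)+\Big(\sum_i\tau_i\Big)^2\le C(\ell^{d-1}+\ell^2),$$
and $\ell^2\le\ell^{d-1}$ because $d\le3$. ∎

**Lemma 3.3.** *Under the same hypothesis, $\sum_i\mu_iA(B_i)\le C|\log\ell|$.*

*Proof.* Let $I(t)=\int A(B_t(x))\,d\mu(x)$. Then $I(t)\le C$ for $t\ge\ell_0$. For $\ell\le t\le2\ell_0$ we use
$$A(B_{t/2}(x))\le A(B_t(x))+C\,O(B_t(x)).$$
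If $t\ge\ell_0$, the last term is bounded. If $t\le\ell_0$, each $B_t(x)$ lies in a ball $B_i'$ of scale $t$, and then $O(B_t(x))\le C\,O(B'_i)$. By Lemmas 3.2 and 2.4(ii) at scale $t$,
$$\int O(B_t(x))\,d\mu(x)\le C\sum_i\mu(B_i')O(B_i')\le Ct^{(d-1)/2}\,t^{(1-d)/2}=C .$$
Hence $I(t/2)\le I(t)+C$, and so $I(4\ell)\le C|\log\ell|$. Finally, $A(B_i)\le CA(B_{4\ell}(x))$ for $x\in B_i$, which gives $\sum_i\mu_iA(B_i)\le CI(4\ell)$. ∎

Set $\sigma=qb$ and $\rho=p/q-1$. The values of $\rho$ lie in $\mathcal I=[\alpha_1/\alpha_2-1,\alpha_2/\alpha_1-1]$. With $Y=p\nabla(v^*-u(p))$, the two state equations and (2.2) give
$$(\sigma,\nabla\phi)=(f,\phi),\qquad(\rho\sigma,\nabla\phi)=(Y,\nabla\phi)\quad\forall\phi\in V,\qquad\|Y\|\le CG^{1/2}.\tag{3.2}$$
The next lemma is an approximate chain rule for these equations.

**Lemma 3.4.** *Let $\Psi\in C^2(\mathcal I)$ and $\hat\Psi(t)=\Psi(t)-t\Psi'(t)$. For $\phi\in V\cap W^{1,\infty}(\Omega)$, the quantity*
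$$\mathcal R(\phi)=\int_\Omega\big(\Psi(\rho)\,\sigma\cdot\nabla\phi-\hat\Psi(\rho)f\phi\big)dx$$
*satisfies $|\mathcal R(\phi)|\le C\|\Psi\|_{C^2}\|\nabla\phi\|_{L^\infty}G^{1/50}$.*

*Proof.* Normalize so that $\|\Psi\|_{C^2}=\|\nabla\phi\|_{L^\infty}=1$. Let $\ell\in(0,\ell_0]$ satisfy $G\le\ell^{7/3}$, and let $0<\varepsilon\le\ell$. Take a partition of unity $\chi_i\in C_0^\infty(B_\ell(x_i))$ with $0\le\chi_i\le1$ and $|\nabla\chi_i|\le C/\ell$, and put $\phi_i=\chi_i\phi$.

If $B_i\not\subset\Omega$, then $|\phi|\le3\ell$ on the support of $\chi_i$, so $|\nabla\phi_i|\le C$. These supports lie in a boundary strip of measure at most $C\ell$. Their total contribution to $\mathcal R(\phi)$ is therefore at most $C\ell^{1/2}$. In the rest of the proof, $B_i\subset\Omega$.

*Step 1. One-dimensional approximation.* Let $n$ be a unit vector attaining the minimum in $\operatorname{exc}(B_i)$, and let $s=n\cdot(x-x_i)$. Let $Q_i$ be a cube with center $x_i$, side $2\ell$, and one axis parallel to $n$. Then $B_\ell(x_i)\subset Q_i\subset B_i$.

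Write $Dp=\nu|Dp|$. Since $|\nu-n|^2=2(1-n\cdot\nu)$, the component of $Dp$ orthogonal to $n$ has mass at most $(2\mu_i\tau_i)^{1/2}$ in $B_i$. The same holds for $Dq$.

Let $\bar p(s)$ and $\bar q(s)$ be the means of $p$ and $q$ over the sections of $Q_i$ orthogonal to $n$. Put $\rho_i=\bar p/\bar q-1$, extended to $\mathbb R$ by its limits at $\pm\ell$. Its variation $W_i$ satisfies $W_i\le C\ell^{1-d}\mu_i$. Poincaré's inequality on the sections gives
$$m_i:=\int_{Q_i}|\rho-\rho_i|\,dx\le C\ell(\mu_i\tau_i)^{1/2}.$$
Also $m_i\le C\ell^d$. If $\mu_i>2C_0\ell^{d-1}$, then $\tau_i\ge C_0\ell^{d-1}$ by Lemma 3.2. So in all cases
$$m_i\le C\ell(\mu_i'\tau_i)^{1/2},\quad\text{where }\mu_i'=\min(\mu_i,\ell^{d-1}),\qquad\text{and}\qquad\sum_im_i\le C\ell^{3/2}.\tag{3.3}$$

We claim that
$$\sum_i\int_{Q_i}|\rho-\rho_i|\,|b|\,dx\le C\ell^{7/6}.\tag{3.4}$$
Split $b=(b-b_{B_i})+b_{B_i}$. By (3.3) and Lemma 2.4(ii), the first part contributes at most $C\ell^{3/4}\ell^{1/2}$. For the second part, let $\omega=\sum_i\ell^{1-d}\mu_i'1_{B_i}$. Then $\omega\le C$ and $\int\omega\le C\ell$. By (3.3) and Lemma 2.4(iii),
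$$\sum_im_i|b_{B_i}|\le C\ell^{3/2}\Big(\sum_i\mu_i'A(B_i)^2\Big)^{1/2}\le C\ell^{3/2}\Big(\ell^{-1}\int\omega|b|^2dx\Big)^{1/2}\le C\ell^{7/6}.$$
This proves (3.4).

*Step 2. The chain rule in one variable.* Let $a_0(s)$, $a_1(s)$, $a_2(s)$ be the integrals of $\phi_i\,\sigma\cdot n$, $\sigma\cdot\nabla\phi_i$, $f\phi_i$ over the section at height $s$. They vanish for $|s|\ge\ell$. Testing the first equation in (3.2) with $\phi_i\psi(s)$ shows that $a_0'=a_1-a_2$. Moreover,
$$N_i:=\|a_1\|_{L^2(\mathbb R)}+\|a_2\|_{L^2(\mathbb R)}\le C\ell^{(d-1)/2}\big(\ell^{d/2-1}A(B_i)+\|f\|_{L^2(B_i)}\big).$$

Let $\vartheta$ be a standard even mollifier on $\mathbb R$ of width $\varepsilon$. Put $g=\rho_i*\vartheta$ and $\psi=\Psi'(g)*\vartheta$. Then $|\psi|\le1$ and $|\psi'|\le C/\varepsilon$. Furthermore,
$$|(\rho_ia_0)*\vartheta-ga_0|\le C\varepsilon^{1/2}N_i,\qquad\|g-\rho_i\|_{L^2(\mathbb R)}+\|\psi-\Psi'(\rho_i)\|_{L^2(\mathbb R)}\le C\varepsilon^{1/2}W_i .$$
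The first bound follows from $|a_0(s)-a_0(s')|\le N_i|s-s'|^{1/2}$. The second follows from $\|\rho_i(\cdot+t)-\rho_i\|^2_{L^2(\mathbb R)}\le|t|W_i^2$.

We also have $\int|(\Psi'(g))'|\,ds\le W_i$ and $g\,(\Psi'(g))'=-(\hat\Psi(g))'$. Writing $\approx$ for equality up to $C\varepsilon^{1/2}N_iW_i$, we obtain
$$\int\rho_ia_0\psi'\,ds=\int\big((\rho_ia_0)*\vartheta\big)(\Psi'(g))'\,ds\approx\int(a_1-a_2)\hat\Psi(g)\,ds\approx\int(a_1-a_2)\hat\Psi(\rho_i)\,ds$$
and $\int\rho_ia_1\psi\,ds\approx\int\rho_i\Psi'(\rho_i)a_1\,ds$. Adding the two relations gives
$$\int_{Q_i}\rho_i\,\sigma\cdot\nabla(\phi_i\psi)\,dx\approx\int_{Q_i}\big(\Psi(\rho_i)\sigma\cdot\nabla\phi_i-\hat\Psi(\rho_i)f\phi_i\big)dx .$$

By (3.2), the left-hand side equals $\int(Y+(\rho_i-\rho)\sigma)\cdot\nabla(\phi_i\psi)\,dx$, and $|\nabla(\phi_i\psi)|\le C/\varepsilon$. Replacing $\rho_i$ by $\rho$ on the right, we arrive at
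$$|\mathcal R(\phi_i)|\le\frac C\varepsilon\int_{Q_i}\big(|Y|+|\rho-\rho_i||b|\big)dx+C\int_{Q_i}|\rho-\rho_i||f|\,dx+C\varepsilon^{1/2}N_iW_i .$$

*Step 3. Summation.* Lemmas 3.2 and 3.3 give
$$\sum_iN_iW_i\le C\ell^{-1/2}\sum_i\mu_iA(B_i)+C\ell^{(1-d)/2}\Big(\sum_i\mu_i^2\Big)^{1/2}\|f\|\le C\ell^{-1/2}|\log\ell| .$$
By (3.3), the integrals containing $f$ add up to at most $C\ell^{3/4}$. Using (3.4) and $\|Y\|\le C\ell^{7/6}$, we find
$$|\mathcal R(\phi)|\le C\big(\ell^{7/6}/\varepsilon+(\varepsilon/\ell)^{1/2}|\log\ell|+\ell^{1/2}\big).$$
For $\varepsilon=\ell^{10/9}$ this is at most $C\ell^{1/18}|\log\ell|\le C\ell^{1/20}$. Take $\ell=G^{3/7}$ if $G>0$, and let $\ell\to0$ if $G=0$. ∎

*Proof of Theorem 3.1.* For small $\kappa>0$ take $\Psi(t)=(t^2+\kappa^2)^{1/2}$. Then $\Psi(t)\ge|t|$, $|\hat\Psi|\le\kappa$, and $\|\Psi\|_{C^2}\le C/\kappa$. Apply Lemma 3.4 to the function $\phi=v^\varepsilon$ of Lemma 2.4(i) with $\varepsilon=\kappa^2$. This gives
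$$\int_\Omega|p-q||b|^2dx\le\int_\Omega\Psi(\rho)\,\sigma\cdot\nabla\phi\,dx+C\kappa\le C\big(\kappa+\kappa^{-4}G^{1/50}\big).$$
Choose $\kappa=G^{1/250}$, or let $\kappa\to0$ if $G=0$. We get $\|(p-q)b\|\le CG^{1/500}$, which proves (a).

Next take $\Psi(t)=t^2$, so that $\hat\Psi(t)=-t^2$. Lemma 3.4 and the bound just proved give
$$\Big|\int_\Omega\rho^2f\phi\,dx\Big|\le C\|\nabla\phi\|_{L^\infty}G^{1/500}.\tag{3.5}$$
If $p$ is the coefficient of another saddle-point, then $G=0$. Hence $(p-q)b=0$ and $\rho^2f=0$ a.e. Together with Lemma 2.1, this proves (b).

Under (3.1), let $\phi$ be the convolution of $k_\kappa$ with the function that equals $\operatorname{sign}f$ at the points of $\Omega$ farther than $2\kappa$ from $\partial\Omega$ and vanishes elsewhere. Then $|\phi|\le1$, $|\nabla\phi|\le C/\kappa$, and $\|\phi-\operatorname{sign}f\|_{L^1(\Omega)}\le C\kappa$. By (3.5),
$$c_f\|\rho\|^2\le C(\kappa^{1/2}+\kappa^{-1}G^{1/500}).$$
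The choice $\kappa=G^{1/750}$ proves (c), with $\gamma_0=1/3000$. ∎

## 4. The discrete saddle-point problem

We use the discretization of [9]. Let $V_h$ be the continuous piecewise linear functions on a shape regular triangulation of $\Omega$ with maximal diameter $h$. Let $I_h$ be the nodal interpolant, $V_h^0=V_h\cap V$, and $K_h=V_h\cap K$. For a smoothing parameter $\delta(h)\in[0,1]$ tending to zero with $h$, put
$$J_h(p,w)=\tfrac12\|w-z\|_p^2+\beta\int_\Omega\sqrt{|\nabla p|^2+\delta(h)}\,dx .$$
The constraint $e_h(p,w)\in V_h^0$ is defined like $e(p,w)$, with test functions in $V_h^0$. The discrete Lagrangian is formed from $J_h$ and $e_h$ on $K_h\times V_h^0\times V_h^0$.

Let $R_p:V\to V_h^0$ be the orthogonal projection for $\|\cdot\|_p$. Then $e_h(p,w)=0$ means $w=R_pu(p)$. We call $(q_h,v_h;\lambda_h)$ a *discrete solution* if $(q_h,v_h)$ minimizes $J_h$ subject to $e_h=0$ and
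$$\lambda_h=R_{q_h}z-v_h.\tag{4.1}$$
Discrete solutions exist by compactness. Every discrete saddle-point, for any $r\ge0$, is a discrete solution; equation (4.1) is obtained as in Lemma 2.1. Define
$$\eta_h=\min_{w\in V_h^0}\|\nabla(z-w)\|,\qquad E_h=h^{2\theta/3}+\delta(h)^{1/2}+h^{\theta/6}\eta_h+\eta_h^2 .$$
Our main result replaces [9, Theorem 3.2] by the following.

**Theorem 4.1.** *Assume (1.2). For small $h$, every discrete solution, and in particular every discrete saddle-point, satisfies*
$$\|\nabla(v_h-v^*)\|^2+\|\nabla(\lambda_h-\lambda^*)\|^2+G_0(q_h)\le CE_h.\tag{4.2}$$
*If $\theta=1$, then the following also hold, with the absolute constant $\gamma=\gamma_0/2$.*

(a) $\|q_h\nabla v_h-q^*\nabla v^*\|\le CE_h^\gamma$.

(b) *If $f\ne0$ a.e., the whole family of discrete solutions converges in $L^2\times H^1\times H^1$ to the unique saddle-point.*

(c) *Under (3.1), $\|q_h-q^*\|\le CE_h^\gamma$, with $C$ depending on $f$ as in Theorem 3.1(c).*

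*In particular, if $\eta_h=O(h^{\theta/2})$ and $\delta(h)=O(h^{4\theta/3})$, the $H^1$ errors of the state and the multiplier are $O(h^{\theta/3})$.*

The quantity $\eta_h$ cannot be removed, since $v_h+\lambda_h\in V_h^0$ and $v^*+\lambda^*=z$. Two lemmas precede the proof.

**Lemma 4.2.** *For small $h$ there is $p_h\in K_h$ with $G(p_h)\le Ch^{2\theta/3}$.*

*Proof.* Let $\varepsilon=h^{2/3}$, $w=(q^*)^k=(q^**k_\varepsilon)\circ\Phi_0$, $p_h=I_hw\in K_h$, and $\zeta=p_h-w$. As $|D^2w|\le C\varepsilon^{-2}$, we have $|\zeta|\le Ch^2\varepsilon^{-2}=C\varepsilon$. By (2.4), $F(p_h)\le F(q^*)+C\varepsilon^\theta$. It remains to show that
$$\mathrm{TV}(p_h)\le\mathrm{TV}(q^*)+C\varepsilon.\tag{4.3}$$

Let $\mu=|Dq^*|$. Choose $0\le\tilde k\in C_0^\infty(B_3)$ with $\tilde k\ge1$ on $B_2$, and put $\tilde k_\varepsilon=\varepsilon^{-d}\tilde k(\cdot/\varepsilon)$. Define
$$m_0=(\mu*k_\varepsilon)\circ\Phi_0,\qquad M=1+(\mu*\tilde k_\varepsilon)\circ\Phi_0,\qquad M_1(x)=1+\varepsilon^{-d}\mu(B_{3\varepsilon}(\Phi_0(x))).$$
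Then $m_0\le CM$ and $M+\varepsilon|\nabla M|\le CM_1$. By Fubini's theorem,
$$\int_\Omega m_0\,dx\le(1+C\varepsilon)\mathrm{TV}(q^*),\qquad\int_\Omega M_1\,dx\le C,\qquad\int_{\partial\Omega}M_1\,dS\le C/\varepsilon.\tag{4.4}$$
Since $|\nabla w|\le(1+C\varepsilon)m_0$, there is a constant $C_1\ge1$ such that
$$|\nabla w|\le m:=m_0+C_1\varepsilon M\le CM .$$

The Cauchy–Schwarz inequality and $|\nabla k|^2\le Ck$ give
$$|D^2w|+|\nabla m_0|\le C\varepsilon^{-1}(m_0M)^{1/2}.$$
Also $|D^3w(x')|\le C\varepsilon^{-2}M(x)$ when $|x-x'|\le h$. As $h/\varepsilon=\varepsilon^{1/2}$ and $\varepsilon M\le m$, every point $x$ of an element $T$ satisfies
$$\sup_T|D^2w|\le C\varepsilon^{-1}\big((m_0M)^{1/2}+\varepsilon^{1/2}M\big)(x)\le C\varepsilon^{-1}(mM)^{1/2}(x).$$
Since $h^2=\varepsilon^3$, the standard interpolation estimates yield the pointwise bounds
$$|\zeta|\le C\varepsilon^2(mM)^{1/2},\qquad|\nabla\zeta|^2\le C\varepsilon\,mM .$$

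Let $\xi=\nabla w/m$, so that $|\xi|\le1$. Then
$$|\nabla p_h|\le\frac m2+\frac{|\nabla w+\nabla\zeta|^2}{2m}\le m+\xi\cdot\nabla\zeta+C\varepsilon M.\tag{4.5}$$
Moreover,
$$|\nabla\cdot\xi|\le\frac{C(|D^2w|+|\nabla m|)}m\le\frac{C(\varepsilon^{-1}(mM)^{1/2}+M_1)}m .$$
Therefore $|\zeta\,\nabla\cdot\xi|\le C(\varepsilon M+\varepsilon^{3/2}M_1)\le C\varepsilon M_1$. Integration by parts and (4.4) give
$$\Big|\int_\Omega\xi\cdot\nabla\zeta\,dx\Big|\le C\varepsilon\int_\Omega M_1\,dx+C\varepsilon^2\int_{\partial\Omega}M_1\,dS\le C\varepsilon .$$
Integrating (4.5) now proves (4.3). ∎

For $p\in K$ let $\varrho(p)=\|u(p)-R_pu(p)\|_p$ denote the Galerkin error. The next lemma bounds it without using any regularity of $u(p)$.

**Lemma 4.3.** *If $p\in K$ and $\mathrm{TV}(p)\le C$, then $\varrho(p)\le C\big(\|\nabla(R_pu(p)-v^*)\|+h^{\theta/6}\big)$.*

*Proof.* Put $u_h=R_pu(p)$ and $w=u(p)-u_h$. Subtracting from $w$ its Scott–Zhang interpolant in $V_h^0$ [20], we obtain $\zeta\in V$ with $\|\zeta\|+h\|\nabla\zeta\|\le Ch\|\nabla w\|$. By Galerkin orthogonality,
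$$\varrho(p)^2=(p\nabla w,\nabla\zeta)=(f,\zeta)-(p\nabla(u_h-v^*),\nabla\zeta)-(pb,\nabla\zeta).$$
The first two terms are at most $C(h+\|\nabla(u_h-v^*)\|)\|\nabla w\|$.

Extend $p$ by zero. Then $\|p(\cdot+y)-p\|_{L^1(\mathbb R^d)}\le C|y|$. By Theorem 2.2 and Lemma 2.4(iii), the field $P=pb$ satisfies
$$\|P(\cdot+y)-P\|\le\alpha_2\|b(\cdot+y)-b\|+\|(p(\cdot+y)-p)b\|\le Ch^{\theta/6}\qquad(|y|\le h).$$
Hence $\|P-P*k_h\|+h\|\nabla\cdot(P*k_h)\|\le Ch^{\theta/6}$, and
$$|(P,\nabla\zeta)|\le|(P-P*k_h,\nabla\zeta)|+|(\nabla\cdot(P*k_h),\zeta)|\le Ch^{\theta/6}\|\nabla w\| .$$
The lemma follows because $\|\nabla w\|\le C\varrho(p)$. ∎

*Proof of Theorem 4.1.* Comparison with the constant coefficient $\alpha_1$ shows that $\mathrm{TV}(q_h)\le C$. For $p\in K_h$ and $u=u(p)$, orthogonality gives
$$\|R_pu-z\|_p^2=\|u-z\|_p^2-\varrho(p)^2+2\big(p\nabla(u-R_pu),\nabla(z-R_pz)\big).$$
So, by (2.1),
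$$\big|J_h(p,R_pu)+(f,z)-j(p)+\tfrac12\varrho(p)^2\big|\le C\big(\eta_h\varrho(p)+\delta(h)^{1/2}\big).$$
Compare $q_h$ with the coefficient $p_h$ of Lemma 4.2, and use $C\eta_h\varrho(p_h)-\frac12\varrho(p_h)^2\le C\eta_h^2$. With $\varrho=\varrho(q_h)$, the result is
$$G(q_h)-\tfrac12\varrho^2\le C\big(h^{2\theta/3}+\delta(h)^{1/2}+\eta_h^2+\eta_h\varrho\big).\tag{4.6}$$

By Lemma 2.4(i) with $\varepsilon=h$, we have $\|\nabla(v^*-I_hv^\varepsilon)\|\le Ch^{\theta/2}$. Since $u(q_h)-v_h$ is orthogonal to $V_h^0$,
$$\|u(q_h)-v^*\|_{q_h}^2\ge\varrho^2+\|v_h-v^*\|_{q_h}^2-Ch^{\theta/2}\varrho .$$
Inserting this and (2.2) into (4.6), we get
$$G_0(q_h)+\tfrac12\|v_h-v^*\|_{q_h}^2\le C\big(h^{2\theta/3}+\delta(h)^{1/2}+\eta_h^2+(\eta_h+h^{\theta/2})\varrho\big).$$
Lemma 4.3 gives $\varrho\le C(\|\nabla(v_h-v^*)\|+h^{\theta/6})$. By Young's inequality and $G_0\ge0$, it follows that $G_0(q_h)+\|\nabla(v_h-v^*)\|^2\le CE_h$. The estimate for the multiplier follows from
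$$\lambda_h-\lambda^*=(R_{q_h}z-z)-(v_h-v^*).\tag{4.7}$$
This proves (4.2).

By (2.2), (4.2), and Lemma 4.3,
$$G(q_h)\le C(E_h+h^{\theta/3})\le CE_h^{1/2}.$$
For $\theta=1$, assertions (a) and (c) now follow from Theorem 3.1 and (4.2).

Finally, $E_h\to0$, the family $\{q_h\}$ is relatively compact in $L^2$, and $j$ is lower semicontinuous on $K$ for $L^2$ convergence. Every limit point therefore minimizes $j$. If $f\ne0$ a.e., it equals $q^*$ by Theorem 3.1(b). This proves (b). ∎

*Remark.* The hypothesis $\eta_h=O(h^{\theta/2})$ is automatic for attainable data $z=u(q^\dagger)$, $q^\dagger\in K$, that satisfy (1.2). Indeed, with $z_y=z\circ\Phi_y^{-1}$, the estimates in the proof of Lemma 2.3 give
$$\tfrac12\|z_y-z\|^2_{q^\dagger}=(f,z-z_y)+\tfrac12\|z_y\|_{q^\dagger}^2-\tfrac12\|z\|_{q^\dagger}^2\le C\varepsilon^\theta .$$
So the construction of Lemma 2.4(i) applies to $z$. Such data always satisfy (1.2) for some $\theta>0$, by the $W^{1,s}$ estimate for some $s>2$ in [12].

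## 5. Sharpness of the rate

We now show that the exponent $1/3$ reflects the behavior of the method, even on uniform meshes.

**Theorem 5.1.** *Let $d\in\{2,3\}$, $0<\alpha_1<\alpha_2$, and $\beta>0$. There are a convex polyhedron $\Omega$, data $f\in C^\infty(\bar\Omega)$ and $z\in V\cap W^{1,\infty}(\Omega)$, and uniform meshes with $\eta_h\le Ch^{1/2}$, with the following property. If $\delta(h)\le h^{4/3}$ and $h$ is small, every discrete solution satisfies*
$$\|\nabla(v_h-v^*)\|\ge ch^{1/3},\qquad\|\nabla(\lambda_h-\lambda^*)\|\ge ch^{1/3}.$$

*Proof.* We write the formulas for $d=3$. For $d=2$, omit every factor, term, and condition involving $x_3$ or $e_3$.

*Step 1. The data.* Put $n=(e_1+e_2)/\sqrt2$, $s=n\cdot x$, $t=x_1-x_2$, and $a=(1-t^2)(1-x_3^2)$. Let $m_1(t)=\frac{15}8(1-t^2)^2$, which has mean one on $(-1,1)$, and let $m=m_1(t)m_1(x_3)$. Thus $m$ is a constant multiple of $a^2$. The field
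$$W=\frac{e_1-e_2}2\int_{-1}^t(m_1-1)+e_3\,m_1(t)\int_{-1}^{x_3}(m_1-1)$$
satisfies $W\cdot n=0$ and $\nabla\cdot W=m-1$.

Let $1/\kappa$ be the maximum of $|W|$ for $|t|,|x_3|\le1$, and let $S=\pi/(2\kappa)$. Put $\chi(s)=\cos\kappa s$ for $|s|\le S$ and $\chi(s)=0$ otherwise. Take
$$\Omega=\{|t|<1,\ |x_3|<1,\ |x_1|<L\},$$
where the integer $L$ is so large that $|s|>S+1$ on the faces $x_1=\pm L$. The field $\xi=\chi(s)n+\chi'(s)W$ satisfies $|\xi|\le1$ and $\nabla\cdot\xi=\chi'(s)m$, and its normal component vanishes on $\partial\Omega$.

Let $q^*=\alpha_1$ for $s<0$ and $q^*=\alpha_2$ for $s>0$. Choose $\zeta\in C_0^\infty(-S-1,S+1)$ equal to one on $[-S,S]$. With constants $A_1,A_2>0$, set
$$v^*=A_1\,a\,\zeta(s)s/q^*,\qquad f=-A_1\Delta\big(a\,\zeta(s)s\big),\qquad z=A_2\operatorname{dist}\big(x,\mathbb R^d\setminus(\Omega\cap\{s<0\})\big).$$
Then $v^*$ is Lipschitz, $v^*=u(q^*)$, and $n\cdot\nabla v^*=A_1a/q^*$ for $|s|<S$. Choose first $A_1$ and then $A_2$ so large that
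$$\Gamma=\tfrac12(|\nabla z|^2-|\nabla v^*|^2)-\beta\chi'(s)m$$
is nonpositive for $s>0$ and nonnegative for $s<0$. Then $(p-q^*)\Gamma\ge0$ for all $p\in K$.

Direct computation gives $\mathrm{TV}(q^*)=-(q^*,\nabla\cdot\xi)$. Hence
$$H(p,v^*)-H(q^*,v^*)=\int_\Omega(p-q^*)\Gamma\,dx+\beta\big(\mathrm{TV}(p)+(p,\nabla\cdot\xi)\big)\ge0,\tag{5.1}$$
where both terms are nonnegative. Thus $j(p)\ge j(q^*)$, and $(q^*,v^*)$ solves (1.1).

We use the standard triangulation of the lattice $N^{-1}\mathbb Z^d$, whose simplices are spanned by paths that take one positive step in each coordinate direction. It fits $\Omega$, and $h=\sqrt d/N$. Since $z$ is piecewise affine, $\eta_h\le Ch^{1/2}$.

*Step 2. The discrete edge is smeared.* Let $\varepsilon=h^{2/3}$ and $\Lambda=\Omega\cap\{|s|<\varepsilon\}$. By (4.2) and (5.1), $\int_\Omega(|\nabla q_h|-\xi\cdot\nabla q_h)\,dx\le C\varepsilon$. As $|\xi-n|\le C\varepsilon$ on $\Lambda$ and $\mathrm{TV}(q_h)\le C$, we get
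$$\int_\Lambda(|\nabla q_h|-n\cdot\nabla q_h)\,dx\le C\varepsilon .$$
Every vector $y$ satisfies $(y_1-y_2)^2\le4|y|(|y|-n\cdot y)$. Therefore
$$\int_\Lambda|\partial_1q_h-\partial_2q_h|\,dx\le C\varepsilon^{1/2}.\tag{5.2}$$

There are at least $cN^{d-1}$ nodes $P_0$ with $s=0$ and $|P_0|\le1/4$. Through each of them draw the staircase $(P_l)_{|l|\le l_0}$, $l_0=\lfloor\varepsilon N\rfloor$, for which $P_{l+1}-P_l$ equals $e_1/N$ for even $l$ and $e_2/N$ for odd $l$. Let $T_l$ be the element with vertices $P_l$, $P_{l+1}$, $P_{l+2}$, and $P_{l+2}+e_3/N$. All these elements are distinct, they lie in $\bar\Lambda$, and $a\ge c$ on them.

With $d_l=q_h(P_{l+1})-q_h(P_l)$, we have $|\partial_1q_h-\partial_2q_h|=N|d_{l+1}-d_l|$ on $T_l$. By (5.2), at least half of the staircases satisfy $\sum_l|d_{l+1}-d_l|\le C\varepsilon^{1/2}$. On any staircase, the mean of the $d_l$ has modulus at most $(\alpha_2-\alpha_1)/(2l_0)\le C\varepsilon^{1/2}$. So $\max_l|d_l|\le C\varepsilon^{1/2}$ on at least half of them.

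The value $q_h(P_0)$ differs from $\alpha_1$ or from $\alpha_2$ by at least $(\alpha_2-\alpha_1)/2$. On the corresponding side of $\{s=0\}$, each such staircase therefore has at least $c\varepsilon^{-1/2}$ elements on which $|q_h-q^*|\ge(\alpha_2-\alpha_1)/4$ at a vertex. On these elements $q_h-q^*$ is affine and of one sign. Consequently,
$$\int_\Lambda a^2|q_h-q^*|\,dx\ge cN^{d-1}\varepsilon^{-1/2}N^{-d}\ge c\varepsilon.\tag{5.3}$$

*Step 3. The effect on the state.* Let $\phi=a\max(\varepsilon-|s|,0)$ and $\phi_h=I_h\phi\in V_h^0$. On $\Lambda$ we have $\nabla\phi=-a\operatorname{sign}(s)\,n+O(\varepsilon)$ and $-(q_h-q^*)\operatorname{sign}s=|q_h-q^*|$.

The function $\phi$ is Lipschitz uniformly in $\varepsilon$, and it has bounded second derivatives off the three planes $s=0,\pm\varepsilon$. Hence $\|\nabla(\phi-\phi_h)\|_{L^1}\le Ch$ and $\|\nabla\phi_h\|\le C\varepsilon^{1/2}$. The two state equations and (5.3) give
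$$(q_h\nabla(v^*-v_h),\nabla\phi_h)=((q_h-q^*)\nabla v^*,\nabla\phi_h)\ge c\varepsilon-C\varepsilon^2-Ch .$$
For small $h$ this implies $\|\nabla(v_h-v^*)\|\ge c\varepsilon^{1/2}=ch^{1/3}$. The bound for the multiplier follows from (4.7) and $\eta_h\le Ch^{1/2}$. ∎
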